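# Exact asymptotic behavior of an implicit discretization of slowly damped second order systems with analytic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the implicit Euler scheme for $\ddot x+a(t)\dot x+\nabla F(x)=0$ in $\mathbb R^d$. The potential $F$ is real analytic, $a(t)=\alpha t^{-\beta}(1+O(t^{-\varepsilon}))$ with $\alpha,\varepsilon>0$ and $0<\beta<1$, and the grid is $t_n=t_1n^\gamma$ with $0<\gamma<2/(2+\beta)$. We prove an alternative for every bounded sequence $(u_n)$ given by the scheme. Either it approaches an equilibrium $u_\infty$ with an error $O(\exp(-\delta t_n^{1-\beta}))$ for some $\delta>0$, or $t_n^{(1+\beta)/(\ell-2)}(u_n-u_\infty)$ tends to a nonzero vector for some equilibrium $u_\infty$ and some rational $\ell>2$. Slowly converging sequences thus have an exact rate and a limit direction.

**Mathematics Subject Classification:** 65L20, 34D05, 37N40, 26E05, 32B20.

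**Key words:** implicit scheme, variable time step, vanishing damping, real analytic functions, exact convergence rates, gradient conjecture, Lipschitz selections.

## 1 Introduction

This paper deals with the equation
$$\ddot x(t)+a(t)\dot x(t)+\nabla F(x(t))=0\tag{1}$$
in $\mathbb R^d$, where the damping $a$ vanishes at infinity, and with its implicit discretization
$$\frac{u_n-u_{n-1}}{h_n}=v_n,\qquad \frac{v_n-v_{n-1}}{h_n}=-a(t_n)v_n-\nabla F(u_n),\qquad h_n=t_n-t_{n-1}.\tag{2}$$

Convergence to a single equilibrium is usually derived from the inequality of Łojasiewicz [13]: near a critical point $u_\infty$ of an analytic function,
$$|F(y)-F(u_\infty)|^{1-\theta}\le C\|\nabla F(y)\|\tag{3}$$
for some $\theta\in(0,\frac12]$. Haraux and Jendoubi used it for (1), first with constant damping [8] and later with slowly decaying damping [9].

Horsin and Jendoubi [10, Theorem 3.7] obtained the discrete counterpart of [9]. They take $a(t)\ge c(1+t)^{-\beta}$ and $t_n=t_1n^{1/(1+\beta)}$ with $t_1$ small. They assume (3), that all critical points are global minimizers, and that $\beta<\theta/(1-\theta)$. They conclude that bounded sequences converge, with
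$$\|u_n-u_\infty\|=O\Big(t_n^{-\frac{\theta-\beta(1-\theta)}{1-2\theta}}\Big).\tag{4}$$
Upper bounds for (1) under geometric conditions on $F$ are also studied in [1, 16].

More is known for autonomous systems. Kurdyka, Mostowski and Parusiński [12] proved Thom's conjecture that convergent analytic gradient trajectories have a limit direction, and a non-oscillation theorem is given in [3]. Choi and Hung [2] found the exact rate and the limit direction of slow solutions, for gradient flows and for (1) with constant damping. See [7] for an earlier alternative between slow and fast decay. In [2] the acceleration is shown to be negligible, and the nonzero constant damping is essential. We know of no such description for general analytic potentials when the damping vanishes.

We provide one under the assumptions
$$F\ \text{is real analytic},\qquad a(t)=\alpha t^{-\beta}\big(1+O(t^{-\varepsilon})\big),\qquad t_n=t_1n^\gamma,\quad 0<\gamma<\frac2{2+\beta},\tag{5}$$
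where $\alpha,\varepsilon,t_1>0$ and $\beta\in(0,1)$ are arbitrary. According to our main result (Theorem 4.4), every bounded sequence tends to a critical point $u_\infty$, and either
$$\|u_n-u_\infty\|=O\big(\exp(-\delta t_n^{1-\beta})\big)\quad\text{for some }\delta>0,\tag{6}$$
or
$$u_n=u_\infty+t_n^{-\frac{1+\beta}{\ell-2}}\big(\xi+o(1)\big)\quad\text{for some }\xi\in\mathbb R^d\setminus\{0\}.\tag{7}$$
Here $\ell>2$ lies in a finite set of rational numbers determined by $F$ and $u_\infty$.

No condition is placed on the critical points, and none links $\beta$ to $\theta$. The steps of [10] are allowed for every $t_1$, and so are steps much larger than the damping. For the steps of [10], the exponent in (7) is strictly better than the one in (4), and (6) holds when $\theta=\frac12$ (Corollary 4.5). On the other hand, [10] allows nonanalytic potentials satisfying (3), and bounded dampings with only a power lower bound. We do not treat those cases.

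We do not compare the acceleration and the friction pointwise. Instead we test (2) against Lipschitz vector fields adapted to $F$. Such virial identities are classical in stability theory, see for example [14], and Lipschitz fields adapted to subanalytic data appear in [15]. We build our fields with the finiteness principle of Fefferman and Shvartsman [6], by differentiating a definable choice of bad points as in Kurdyka's argument [11]. The characteristic exponents, and the use of the energy divided by $\|x\|^\ell$ as a control function, are ideas of [12].

Section 2 contains the energy and virial inequalities for the scheme. The vector fields are constructed in Section 3, and the asymptotic results are proved in Section 4. The last section gives examples.

## 2 Energy of the variable time-step scheme

From now on (5) holds and $(u_n,v_n)$ satisfies (2) with $(u_n)$ bounded. For existence we refer to [10, Section 2]. Constants $C,\delta>0$ may change from line to line and may depend on the sequence. We write $A\asymp B$ when $A/B$ stays between two positive constants.

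With $\sigma=(1-\gamma)/\gamma$ we have $h_n\asymp t_n^{-\sigma}$, $|h_n-h_{n-1}|\le Ch_n^2/t_n$ and $2\sigma>\beta$. Put
$$a_n=a(t_n),\quad f_n=\nabla F(u_n),\quad w_n=a_nv_n+f_n,\quad H_n=F(u_n)+\tfrac12\|v_n\|^2+\tfrac{h_n}2\,f_n\cdot v_n .$$

**Lemma 2.1.** *The sequence $(v_n)$ is bounded, and there is $\delta>0$ such that for large $n$*
$$|H_n-F(u_n)|\le C(\|v_n\|^2+\|v_{n-1}\|^2),\tag{8}$$
$$H_n-H_{n-1}\le-(1-Ct_n^{-\delta})h_na_n\|v_n\|^2-\tfrac14h_n^2\|w_n\|^2.\tag{9}$$

*Proof.* Let $U$ bound $\|u_n\|$ and $\|f_n\|$. Take $n$ so large that $0\le a_k\le\frac18$ and $h_k\le1$ for $k\ge n$, and choose $n'$ with $1\le t_{n'}-t_n\le2$. For $n\le k\le n'$, (2) gives $\|v_k\|\le\|v_n\|+2U$, and then $\|v_k-v_n\|\le\frac14\|v_n\|+3U$. Hence
$$2U\ge\|u_{n'}-u_n\|\ge(t_{n'}-t_n)\big(\tfrac34\|v_n\|-3U\big),$$
so $(v_n)$ is bounded. Inequality (8) follows from $h_nf_n=v_{n-1}-(1+h_na_n)v_n$.

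By the trapezoidal rule, $F(u_n)-F(u_{n-1})=\frac{h_n}2(f_n+f_{n-1})\cdot v_n+O(h_n^3\|v_n\|^3)$. Since $v_{n-1}=v_n+h_nw_n$, we obtain
$$H_n-H_{n-1}=-h_na_n\|v_n\|^2-\tfrac{h_n^2}2\|w_n\|^2-\tfrac{h_n^2}2f_{n-1}\cdot w_n+\tfrac{h_n-h_{n-1}}2f_{n-1}\cdot v_{n-1}+O(h_n^3\|v_n\|^3).$$
Now $f_{n-1}=w_n+O((a_n+h_n)\|v_n\|)$. So the third term is at most $Ch_n^2(a_n+h_n)^2\|v_n\|^2$, and the fourth is at most $Ch_n^2t_n^{-1}(\|w_n\|^2+\|v_n\|^2)$. The quantities $h_na_n$, $h_n^2/a_n$ and $h_n/(t_na_n)$ are bounded by negative powers of $t_n$, and (9) follows. □

We now change the time variable. Set
$$s_n=\frac{t_n^{1+\beta}}{\alpha(1+\beta)},\quad \tau_n=s_n-s_{n-1},\quad b_n=\frac{h_n}{\tau_n},\quad \nu=\frac{1-\beta}{1+\beta},\quad m(s)=s^{1-\nu}.$$
The number $1/b_n$ is the mean of $t^\beta/\alpha$ on $[t_{n-1},t_n]$. Therefore, for some $\kappa\in(0,\nu/2]$,
$$b_n^{-2}\asymp m(s_n),\quad \tau_n=o(m(s_n)),\quad \frac{a_n}{b_n}=1+O(s_n^{-\kappa}),\quad \Big|\frac1{b_{n+1}}-\frac1{b_n}\Big|\le C\tau_nb_ns_n^{-\nu}.$$
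Also $\tau_{n+1}\asymp\tau_n$ and $b_{n+1}\asymp b_n$.

Let $x(s)$ and $H(s)$ be the piecewise affine functions with $x(s_n)=u_n$ and $H(s_n)=H_n$. On $(s_{n-1},s_n)$ we have $x'=b_nv_n$, and there we put $Q=\frac14h_nb_n\|w_n\|^2$. After decreasing $\kappa$, (9) gives for large $s$
$$-H'\ge(1-Cs^{-\kappa})\|x'\|^2+Q\ge\tfrac12\|x'\|^2.\tag{10}$$
In particular, for large $s'<s''$,
$$\int_{s'}^{s''}\|x'\|\le\sqrt{2(s''-s')(H(s')-H(s''))}.\tag{11}$$
By concavity,
$$m(p+T)\le m(p)+p^{-\nu}T\qquad(T\ge0).\tag{12}$$

The function $H$ is bounded and eventually nonincreasing. Adding a constant to $F$, we assume that $H\to0$. If $H$ vanishes at arbitrarily large times, the sequence is eventually stationary at a critical point and (6) holds. We therefore assume $H>0$ for large $s$. We denote by $p^+$ the first time after $p$ at which $H=H(p)/2$.

**Lemma 2.2.** *For every $L\ge1$ there is $C$ such that the following holds for large $p$. Let $c=H(p)$, and let $r>0$ satisfy $\omega:=\sqrt{m(p)c}/r+p^{-\kappa}\le1$. Let $J\subset[p,p+Lr^2/c]$ be a compact interval and $D\supset x(J)$. Let $X:D\to\mathbb R^d$ be $L$-Lipschitz, with $\|X\|\le Lr$ and*
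$$X(y)\cdot\nabla F(y)\ge\Psi(y,F(y))\qquad(y\in D).$$
*Assume that $\Psi(y,z)$ is $L$-Lipschitz in $z$. Assume also that, for $z\in[0,c]$, it is $(Lc/r)$-Lipschitz in $y$ and $|\Psi|\le Lc$. Then*
$$\int_J\big[\Psi(x,H)+X(x)\cdot x'\big]\,ds\le C\omega r^2.$$

*Proof.* Put $\bar m=m(p+Lr^2/c)$. By (12), $\bar mc\le C\omega^2r^2$. By (10), $\int_J\|x'\|^2\le2c$. Hence $\int_J\|x'\|\le Cr$, and $\int_{J'}\|x'\|\le C\omega r$ whenever $J'\subset J$ has measure $O(\bar m)$.

Let $\chi_n=\min\{1,(\operatorname{dist}(s_n,\mathbb R\setminus J)/\bar m-1)_+\}$ and $X_n=X(u_n)$. For large $p$, $\chi_n\ne0$ implies $[s_{n-2},s_{n+1}]\subset J$. By (2) and summation by parts,
$$S:=\sum_n\tau_n\chi_nX_n\cdot w_n=\sum_n\Big(\frac{\chi_{n+1}X_{n+1}}{b_{n+1}}-\frac{\chi_nX_n}{b_n}\Big)\cdot v_n .$$
We bound the contributions of the three factors.

- The increments of $X_n$ contribute at most $C\bar m\int_J\|x'\|^2$.
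- The increments of $\chi_n$ are at most $\tau_{n+1}/\bar m$, and they vanish outside a set $J'$ of measure $O(\bar m)$. They contribute at most $Cr\int_{J'}\|x'\|$.
- The increments of $1/b_n$ contribute at most $Crp^{-\nu}\int_J\|x'\|$.

Thus
$$\sum_n\tau_n\chi_n\big[\Psi(u_n,F(u_n))+a_nX_n\cdot v_n\big]\le S\le C\omega r^2 .$$
On the left, replacing $a_n$ by $b_n$ costs $Cp^{-\kappa}r^2$. Replacing $F(u_n)$ by $H_n$ costs $C\bar mc$, by (8). Next replace $(u_n,H_n)$ by $(x(s),H(s))$ for $s\in(s_{n-1},s_n)$. Since $\tau_n\le\bar m$, this costs at most
$$C\bar m\int_J\Big(\|x'\|^2+\frac cr\|x'\|+|H'|\Big)\le C\bar mc.$$
Finally, the step function with values $\chi_n$ differs from the indicator of $J$ only on a subset of $J$ of measure $O(\bar m)$. Removing it costs $C(\bar mc+\omega r^2)$. All these errors are $O(\omega r^2)$. □

## 3 Construction of Lipschitz vector fields

Here *definable* means globally subanalytic. The restriction of $F$ to a closed ball is definable. We use definable choice, cell decomposition and uniform finiteness [4]. We also use Puiseux expansions: a definable function $f$ on $(0,r_0)$ either vanishes near $0$, or satisfies $f(r)\sim Ar^q$ and $rf'(r)/f(r)\to q$ as $r\to0$, with $A\ne0$ and $q\in\mathbb Q$. We write $\bar B_r$ for the closed ball of center $0$ and radius $r$, and $N=2^d$.

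**Theorem 3.1** ([6, Theorem 1.1]). *There is $\Gamma=\Gamma(d)\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $N$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $\Gamma\Lambda$-Lipschitz selection.*

Estimates of the following kind are known, see [15] and [3, Lemma 2.2]. We need one with parameters.

**Lemma 3.2.** *Let $f_\pi:\mathbb R\to\mathbb R$ be a definable family. There is $M\ge1$ such that, for each $\pi$, there is a set $\Sigma\ni0$ of at most $M$ points outside which $f_\pi$ is $C^1$ and*
$$|f_\pi'(c)|\operatorname{dist}(c,\Sigma)\le M|f_\pi(c)|.$$

*Proof.* The preparation theorem [5, Theorem 2.1] gives a finite definable cover of the $(\pi,c)$-space. On each member, $f_\pi(c)=A(\pi)|c-z(\pi)|^qU(\pi,c)$ with $q$ constant and $|U-1|<\frac12$.

Put into $\Sigma$ the point $0$, the points $z(\pi)$ and the boundary points of the fibers of the cover. Add boundedly many points so that on each remaining interval $f_\pi$ is either zero, or $C^1$ without zeros and with $|f_\pi'/f_\pi|$ monotone.

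Let $e=\operatorname{dist}(c,\Sigma)>0$ and $f_\pi'(c)\ne0$. Integrating on the side where $|f_\pi'/f_\pi|$ does not decrease, we find
$$\frac e2\,\frac{|f_\pi'(c)|}{|f_\pi(c)|}\le\Big|\log\frac{f_\pi(c\pm e/2)}{f_\pi(c)}\Big|\le|q|\log2+\log3.\qquad\square$$

Let $G$ be $C^1$ near a set $D\subset\mathbb R^d$. An *$(R,L)$-field for $G$ on $D$ at level $c>0$* is an $L$-Lipschitz map $X:D\to\mathbb R^d$ such that
$$\|X\|\le R,\qquad X\cdot\nabla G\ge c-L|G-c|\quad\text{on }D.$$
These conditions become weaker when $R$ or $L$ increases.

**Proposition 3.3.** *Let $(G_\pi,D_\pi)$ be a definable family with each $D_\pi$ bounded. There are $L\ge2$ and a definable family of sets $B(\pi,R)\subset(0,\infty)$, nonincreasing in $R>0$, such that*
$$\int_{B(\pi,R)}\frac{dc}c\le L\Big(1+\frac{\operatorname{diam}D_\pi}R\Big)$$
*and $G_\pi$ has an $(R,L)$-field on $D_\pi$ at every level $c\notin B(\pi,R)$.*

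*Proof.* Let $B(\pi,R,\Lambda)$ be the set of $c>0$ for which there are $y_1,\dots,y_N\in D_\pi$ such that $\{y_1,\dots,y_N\}$ carries no $(R,\Lambda)$-field at level $c$. This family is definable. Choose such points definably in $(\pi,R,\Lambda,c)$.

Apply Lemma 3.2 in the variable $c$ to the coordinates of $y_i$ and $y_i-y_j$, and to $G_\pi(y_i)-c$, all extended by zero. We obtain a common set $\Sigma$, to which we add the boundary points of $B(\pi,R,\Lambda)$, and a constant $M$ independent of $(\pi,R,\Lambda)$. Now fix $\Lambda=2M$ and set $B(\pi,R)=B(\pi,R,2M)$.

Let $c\in B(\pi,R)$ satisfy $\operatorname{dist}(c,\Sigma)\ge c/2$, and put $X_i=c\,y_i'(c)$. Then $\|X_i-X_j\|\le\Lambda\|y_i-y_j\|$ and
$$X_i\cdot\nabla G_\pi(y_i)=c+c\,\frac d{dc}\big(G_\pi(y_i)-c\big)\ge c-\Lambda|G_\pi(y_i)-c|.$$
By the choice of the points, $c\|y_i'(c)\|>R$ for some $i$. Each coordinate of $y_i$ has boundedly many intervals of monotonicity, so $\int_{B(\pi,R)}\|y_i'\|\,dc\le C\operatorname{diam}D_\pi$. These values of $c$ therefore have $dc/c$-measure at most $C\operatorname{diam}D_\pi/R$. The other values lie in the intervals $(2z/3,2z)$ with $0<z\in\Sigma$, whose total measure is at most $M\log3$.

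For $c\notin B(\pi,R)$, apply Theorem 3.1 to the sets
$$\{X:\ \|X\|\le R,\ X\cdot\nabla G_\pi(y)\ge c-\Lambda|G_\pi(y)-c|\},\qquad y\in D_\pi.$$
This gives an $(R,\Gamma\Lambda)$-field. □

**Corollary 3.4.** *Let $(G_r)_{0<r\le1}$ be a definable family of functions, $C^1$ near a bounded definable set $D$. There are $L,k\ge1$ and $\vartheta\in(0,\frac12]$ such that $G_r$ has a $(c^\vartheta,L)$-field on $D$ at level $c$ whenever $c>0$ is small and $r\le c^k$.*

*Proof.* Let $B_0(R)$ be the set of $c$ that belong to $B(r,R)$ for all small $r$. By Fatou's lemma it has finite $dc/c$-measure. Being definable, it avoids a neighborhood of $0$. Thus the definable function $\inf\{R:c\notin B_0(R)\}$ tends to $0$ with $c$. It is then smaller than $c^\vartheta$ for small $c$ and some rational $\vartheta\in(0,\frac12]$.

For such $c$, the definable set $\{r:c\in B(r,c^\vartheta)\}\cup\{1\}$ contains no interval $(0,r_0)$. Its infimum is thus a positive definable function of $c$, and exceeds some power $c^k$ near $0$. □

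The next result replaces Euler's identity for homogeneous functions.

**Proposition 3.5.** *Let $\ell>0$ be rational and $K\ge1$. There are $L,\delta>0$ such that for all small $r$ there is an $L$-Lipschitz map $X:\bar B_{2r}\to\mathbb R^d$ with*
$$\|X(y)-y\|\le r^{1+\delta},\qquad |X\cdot\nabla F-\ell F|\le r^{\ell+\delta}+L(|F|-Kr^\ell)_+ .$$

*Proof.* For $\Lambda,e>0$ consider the convex constraints
$$\|X(y)-y\|\le er,\qquad|X\cdot\nabla F-\ell F|\le er^\ell+\Lambda(|F|-Kr^\ell)_+ .$$
Call $r\in(0,1)$ *bad* for $(\Lambda,e)$ if some points $y_1,\dots,y_N\in\bar B_{2r}$ admit no $\Lambda$-Lipschitz solution. Choose such points definably in $(\Lambda,e,r)$. Apply Lemma 3.2 in the variable $r$ to the coordinates of $y_i$ and $y_i-y_j$, and to $F(y_i)$. Its constant $M$ is independent of $(\Lambda,e)$. Fix $\Lambda=2(M+\ell)$.

Suppose that, for some $e$, all small $r$ are bad. For small $r$ we have $\operatorname{dist}(r,\Sigma)=r$, so the vectors $X_i=ry_i'(r)$ satisfy the Lipschitz condition. Since $y_i=O(r)$, Puiseux expansion gives $X_i-y_i=o(r)$.

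Let $f(r)=F(y_i(r))$, so that $X_i\cdot\nabla F(y_i)=rf'$. If $f=O(r^\ell)$, then $rf'-\ell f=o(r^\ell)$. Otherwise $|f|/r^\ell\to\infty$, and for small $r$
$$|rf'-\ell f|\le(M+\ell)|f|\le\Lambda(|f|-Kr^\ell)_+ .$$
So the $X_i$ solve the problem, a contradiction.

By definability, for each $e$ all small $r$ are therefore not bad. The infimum of the $e$ for which $r$ is not bad is definable and tends to $0$, so it is smaller than some $r^\delta$. Theorem 3.1 concludes the proof. □

**Corollary 3.6.** *Assume $F(0)=0$ and $\nabla F(0)=0$. There are $L,L'$ such that:*

1. *For each $\eta>0$ there are a finite set $\mathcal L\subset\mathbb Q\cap[2,\infty)$ and $K_0\ge1$ such that, for small $r$, $F$ has an $(\eta r,L)$-field on $\bar B_{2r}$ at every level outside $\bigcup_{\ell\in\mathcal L}[r^\ell/K_0,K_0r^\ell]$.*
2. *For small $r$, $F$ has a $(3r,L')$-field on $\bar B_{2r}$ at every level.*

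*Proof.* Apply Proposition 3.3 to the family $(F,\bar B_{2r})$, $0<r\le1$. For small $r$, the set $\{(r,c):c\in B(r,\eta r)\}$ is a finite union of graphs and bands of definable functions of $r$. By the measure bound, the two edges of each band are positive, finite and have bounded ratio. Puiseux expansion places the set in finitely many strips $r^\ell/K_0\le c\le K_0r^\ell$.

In a strip with $\ell<2$ we have $|F|\le c/2$ on $\bar B_{2r}$ for small $r$, and $X=0$ is a field. This proves 1.

For 2, take $\eta=1$. In the remaining strips use Proposition 3.5 with $K=K_0$. There $(|F|-K_0r^\ell)_+\le|F-c|$, so $X\cdot\nabla F\ge(\ell-K_0r^\delta)c-C|F-c|$, and $\ell\ge2$. □

## 4 Exact asymptotics for the sequence $(u_n,v_n)$

We first bound the time needed to halve the energy.

**Lemma 4.1.** *Let $L\ge1$ and $K_L=64\lceil4L\rceil$. There is $\omega_L>0$ such that the following holds for large $p$. Let*
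$$c=H(p),\qquad R\ge\sqrt{m(p)c}/\omega_L,\qquad q=\min(p^+,\,p+K_LR^2/c).$$
*Then $\int_p^q\|x'\|\le\sqrt{K_L}\,R$. If $F$ has an $(R,L)$-field on $x([p,q])$ at every level in $[c/2,c]$, then $q=p^+$.*

*Proof.* The length bound is (11). Suppose $q<p^+$, and divide $[p,q]$ into $\lceil4L\rceil$ intervals of length $64R^2/c$. On one of them, $J$, the function $H$ drops by at most $c/(8L)$.

Take a field $X$ at a level $c'\in H(J)$, and let $\Psi(y,z)=c'-L|z-c'|$. On $J$ we have $\Psi(x,H)\ge c/4$, so $\int_J\Psi(x,H)\ge16R^2$. By (11), $|\int_JX(x)\cdot x'|\le8R^2$. Lemma 2.2 with $r=R$ yields $8\le C(\omega_L+p^{-\kappa})$. This is false for small $\omega_L$ and large $p$. □

**Proposition 4.2.** *We have $\sum\|u_n-u_{n-1}\|<\infty$, $v_n\to0$ and $m(s)H(s)\to0$. The limit $u_\infty$ satisfies $\nabla F(u_\infty)=0$ and $F(u_\infty)=0$. For some $\vartheta\in(0,\frac12]$ depending only on $F$ and $u_\infty$, and for large $p$,*
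$$\|x(p)-u_\infty\|\le C\big(H(p)^\vartheta+\sqrt{m(p)H(p)}\big).\tag{13}$$

*Proof.* Apply Corollary 3.4 to the constant family $G_r=F$ on a closed ball containing a tail of the sequence. Let
$$p_0=p,\qquad p_{j+1}=p_j^+,\qquad c_j=H(p_j),\qquad R_j^2=c_j^{2\vartheta}+m(p_j)c_j/\omega_L^2.$$
By Lemma 4.1, $p_{j+1}-p_j\le K_LR_j^2/c_j$, and the length of $x$ on $[p_j,p_{j+1}]$ is at most $\sqrt{K_L}R_j$. By (12),
$$R_{j+1}^2\le\big(2^{-2\vartheta}+K_L\omega_L^{-2}p^{-\nu}\big)R_j^2 .$$
For large $p$ the $R_j$ thus decrease geometrically. Hence $\int_p^\infty\|x'\|\le CR_0$ and $mH\to0$.

By (2) and Lemma 2.1, $\|v_k-v_n\|\le C|t_k-t_n|$. Given $e>0$ and large $n$, choose $n'$ with $e\le t_{n'}-t_n\le2e$. Then $\|v_n\|\le\|u_{n'}-u_n\|/e+Ce$, so $v_n\to0$. Summing the second equation of (2) between $n$ and $n'$ gives $\nabla F(u_\infty)=0$, and (8) gives $F(u_\infty)=0$.

Repeating the first paragraph with the unit ball centered at $u_\infty$ gives (13). □

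From now on we take $u_\infty=0$ and write
$$\rho=\|x\|,\qquad \lambda=H/\rho^2,\qquad \mu=m\lambda,$$
with $\lambda=\mu=+\infty$ where $\rho=0$.

**Lemma 4.3.** *Let $\ell>2$ be rational and $K\ge1$. Put $g=H/\rho^\ell$ and $Z=x'+\ell Hx/\rho^2$. There are $C,\delta>0$ such that the following holds whenever $p$ is large, $\mu(p)$ is small and $1/K\le g(p)\le K$. Set*
$$r=\rho(p),\qquad c=H(p),\qquad\omega=\sqrt{\mu(p)}+p^{-\kappa}+r^\delta.$$
*Then $p^+-p\le r^2/c$, and $2^{-1/\ell}e^{-C\omega}r\le\rho\le2r$ on $[p,p^+]$. Moreover, for $p\le s'\le s''\le p^+$,*
$$\Big|\rho(s'')^2-\rho(s')^2+2\ell\int_{s'}^{s''}H\Big|\le C\omega r^2,\tag{14}$$
$$\log\frac{g(s'')}{g(s')}+\int_{s'}^{s''}\frac{\|Z\|^2+Q}H\le C\omega.\tag{15}$$

*Proof.* Take $X$ from Proposition 3.5. Apply Lemma 2.2 to $\pm X$, with
$$\Psi(y,z)=\pm\ell z-r^{\ell+\delta}-L(|z|-Kr^\ell)_+,$$
on any subinterval of $[p,p+r^2/c]$ where $\rho\le2r$. There $0\le H\le Kr^\ell$, and $\int|(X(x)-x)\cdot x'|\le2r^{2+\delta}$ by (11). This gives (14) on such subintervals.

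In particular $\rho^2\le(1+C\omega)r^2$ as long as $\rho\le2r$. By continuity, $\rho\le2r$ and (14) hold on all of $[p,p+r^2/c]$. If $H>c/2$ on this whole interval, (14) gives $\ell\le1+C\omega$, which is false. So $p^+-p\le r^2/c$.

Let $q\le p^+$ be such that $\rho\ge r/2$ on $[p,q]$. Define $\hat\rho>0$ by $\hat\rho(s)^2=r^2-2\ell\int_p^sH$. On $[p,q]$ we have $\hat\rho=(1+O(\omega))\rho$ and $(\log\hat\rho)'=-\ell H/\hat\rho^2$. Hence, on subintervals of $[p,q]$,
$$\ell\int_{s'}^{s''}\frac H{\rho^2}=\log\frac{\rho(s')}{\rho(s'')}+O(\omega).$$
By the definition of $Z$,
$$\frac{\|x'\|^2}H=\frac{\|Z\|^2}H-2\ell(\log\rho)'-\ell^2\frac H{\rho^2}.$$
Consequently
$$\int_{s'}^{s''}\frac{\|x'\|^2}H=\int_{s'}^{s''}\frac{\|Z\|^2}H+\ell\log\frac{\rho(s')}{\rho(s'')}+O(\omega).$$
The left side is at most $2\log2$. Dividing (10) by $H$ and integrating, we obtain (15) on $[p,q]$.

It follows that $\rho^\ell\ge e^{-C\omega}r^\ell H/c\ge\frac12e^{-C\omega}r^\ell$ on $[p,q]$. So $\rho$ never reaches $r/2$, and we may take $q=p^+$. □

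We can now state the main result.

**Theorem 4.4.** *Assume (5), and let $(u_n,v_n)$ satisfy (2) with $(u_n)$ bounded. Then $v_n\to0$, and $(u_n)$ has finite length and converges to a critical point $u_\infty$ of $F$. Exactly one of the following holds.*

*(i) There is $\delta>0$ such that $\|u_n-u_\infty\|=O(\exp(-\delta t_n^{1-\beta}))$.*

*(ii) There are $\ell>2$ and $\xi\in\mathbb R^d\setminus\{0\}$ such that*
$$\lim_{n\to\infty}t_n^{\frac{1+\beta}{\ell-2}}(u_n-u_\infty)=\xi .$$

*In case (ii), $\ell$ belongs to a finite subset of $\mathbb Q$ depending only on $F$ and $u_\infty$. Moreover, the sequence of directions $(u_n-u_\infty)/\|u_n-u_\infty\|$, defined for large $n$, has finite length.*

*Proof.* **Step 1: one halving of the energy.** Take $\vartheta$ from (13) and $L$ from Corollary 3.6. Choose $\eta>0$ with $1-\sqrt{K_L}\,\eta>2^{-\vartheta}$, and take the corresponding $\mathcal L$ and $K_0$. These depend only on $F$ and $u_\infty$. Fix $\varsigma>2^{-1/2}$ smaller than $1-\sqrt{K_L}\,\eta$ and smaller than $2^{-1/\ell}$ for all $\ell\in\mathcal L\setminus\{2\}$.

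We claim that there is $\mu_0>0$ such that, if $p$ is large and $\mu(p)\le\mu_0$, then
$$p^+-p\le C/\lambda(p),\qquad\rho(p^+)\ge\varsigma\rho(p).\tag{16}$$
Write $r=\rho(p)$ and $c=H(p)$. Call $p$ *regular* if $[c/2,c]$ meets none of the intervals $[r^\ell/K_0,K_0r^\ell]$, $\ell\in\mathcal L$.

If $p$ is regular, apply Lemma 4.1 with $R=\eta r$, which is allowed when $\sqrt{\mu_0}\le\omega_L\eta$. The length bound keeps $x$ in $\bar B_{2r}$. We obtain (16), and more precisely
$$\rho(p^+)\ge(1-\sqrt{K_L}\,\eta)\rho(p).\tag{17}$$
If $p$ is not regular, then $c/r^\ell\in[1/K_0,2K_0]$ for some $\ell\in\mathcal L$. Since $c/r^2\le\mu_0/m(p)$, we have $\ell\ne2$ for large $p$. Lemma 4.3 then gives (16) if $\mu_0$ is small.

**Step 2: the fast case.** Suppose $\mu>\mu_0$ at all large times. Let
$$A=\max(1/\omega_{L'},\mu_0^{-1/2}),\qquad r=A\sqrt{m(p)H(p)}.$$
By Proposition 4.2, $r\to0$ as $p\to\infty$. Use Lemma 4.1 with $L'$ and $R=3r$. We have $q\le p+Cm(p)\le2p$, so on $[p,q]$
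$$\rho^2\le mH/\mu_0\le2r^2.$$
By part 2 of Corollary 3.6, $p^+=q\le p+Cm(p)$. Hence $(p^+)^\nu\le p^\nu+C$. By iteration, $H(s)\le Ce^{-\delta s^\nu}$. As $\rho^2\le mH/\mu_0$ and $s_n^\nu\asymp t_n^{1-\beta}$, case (i) holds.

**Step 3: the slow regime persists.** Otherwise there is an arbitrarily large $p_0$ with $\mu(p_0)\le\mu_0$. Put $p_{j+1}=p_j^+$. Let $c_j=2^{-j}c_0$, $r_j$, $\lambda_j$, $\mu_j$ be the values of $H,\rho,\lambda,\mu$ at $p_j$. Set $\zeta=1/(2\varsigma^2)<1$. If $\mu_j\le\mu_0$, then (16) and (12) give
$$\lambda_{j+1}\le\zeta\lambda_j,\qquad\mu_{j+1}\le\zeta\mu_j+Cp_0^{-\nu}\le\mu_0.$$
So these inequalities hold for all $j$. Therefore $p_j\le p_0+C\sum_{i<j}1/\lambda_i\le C/\lambda_j$, and $\mu_j\le C\lambda_j^\nu\le C\zeta^{\nu j}$.

By (13), $r_j\le C(c_j^\vartheta+\sqrt{\mu_j}\,r_j)$. Since also $\lambda_j\le\lambda_0$,
$$C^{-1}2^{-j/2}\le r_j\le C2^{-\vartheta j}.\tag{18}$$
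Fix an integer $i>1/(2\vartheta)$. For large $j$ we have $r_{ij}\le r_j/2$, so (11) gives $r_j/2\le\sqrt{2c_jp_{ij}}$. That is, $p_{ij}\ge1/(8\lambda_j)$. Thus $p_j$ grows at least exponentially in $j$.

It follows that, for any fixed $\ell$ and $K$, the value $\omega_j$ at $p_j$ of the quantity $\omega$ of Lemma 4.3 decays exponentially in $j$.

**Step 4: selection of the exponent.** By (17), (18) and the choice of $\eta$, infinitely many $p_j$ are not regular. So there is $\ell\in\mathcal L$, $\ell>2$, such that $g_j:=c_j/r_j^\ell$ lies in $[1/K_0,2K_0]$ for infinitely many $j$.

Use Lemma 4.3 with $K=2^{\ell+2}K_0$. For large $j$,
$$g_{j+1}\le e^{C\omega_j}g_j\quad\text{whenever }g_j\in[1/K,K].$$
In all cases $g_{j+1}\le2^{\ell-1}g_j$, by (16). Discard finitely many indices so that $\prod_je^{C\omega_j}\le2$.

If some $g_j$ were below $1/K$, all later terms would be at most $2^\ell/K<1/K_0$, which is impossible. Likewise, once $g_j\le2K_0$, all later terms are at most $4K_0\le K$. So Lemma 4.3 applies at $p_j$ for all large $j$.

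The sequence $\log g_j+C\sum_{i\ge j}\omega_i$ is then nonincreasing and bounded. Hence $g_j\to g_\infty\in(0,\infty)$. By (15), $g(s)\to g_\infty$ and
$$I_j:=\int_{p_j}^{p_{j+1}}\frac{\|Z\|^2+Q}H\longrightarrow0 .$$
Moreover $r_{j+1}/r_j\to2^{-1/\ell}$. By (14) and the Cauchy–Schwarz inequality,
$$\int_{p_j}^{p_{j+1}}H\asymp\int_{p_j}^{p_{j+1}}\rho^\ell\asymp r_j^2,\qquad\int_{p_j}^{p_{j+1}}\|Z\|\le Cr_j\sqrt{I_j}.\tag{19}$$

**Step 5: the exact rate.** On $[p_j,p_{j+1}]$, the function $\hat\rho$ from the proof of Lemma 4.3 satisfies $(\hat\rho^{\,2-\ell})'=\ell(\ell-2)H/\hat\rho^{\,\ell}$. Hence, uniformly on this interval,
$$\rho(s)^{2-\ell}-r_j^{2-\ell}=\big(\ell(\ell-2)g_\infty+o(1)\big)(s-p_j)+o(r_j^{2-\ell}).$$
Since $r_j^{2-\ell}$ grows geometrically, summation gives
$$\rho(s)\sim\big(\ell(\ell-2)g_\infty s\big)^{-1/(\ell-2)}.\tag{20}$$

**Step 6: the direction.** The vectors $x'$ and $Z$ have the same component orthogonal to $x$, so $\|(x/\rho)'\|\le\|Z\|/\rho$. By (19), it suffices to prove $\sum\sqrt{I_j}<\infty$.

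Apply Corollary 3.4 to
$$G_r(y)=\frac{F(ry)}{\|ry\|^\ell}-g_\infty,\qquad\tfrac12\le\|y\|\le2,$$
and denote its constants by $L_1,k,\vartheta_1$. Choose $\delta>0$ with $\omega_j+r_j^{1/k}=o(e^{-\delta j})$. Put
$$\epsilon_j=g_j-g_\infty,\qquad\phi_j=\epsilon_j+e^{-\delta j},\qquad\Delta_j=\phi_j-\phi_{j+1}.$$
By (15), $g_j-g_{j+1}\ge I_j/C-C\omega_j$, and $g_{j+1}-C\omega_j\le g\le g_j+C\omega_j$ on $[p_j,p_{j+1}]$. So for large $j$
$$I_j+e^{-\delta j}\le C\Delta_j,\qquad|g-g_j|\le C\Delta_j\ \text{ on }[p_j,p_{j+1}].\tag{21}$$
In particular $\phi_j$ decreases to $0$, and $0<\Delta_j\le\phi_j\le1$. We claim that
$$\phi_j\le C\big(\Delta_j+\phi_j^{\vartheta_1}\sqrt{\Delta_j}\big).\tag{22}$$

If $\epsilon_j\le e^{-\delta j}$, this follows from (21). Otherwise $r_j\le\epsilon_j^k$, so $G_{r_j}$ has an $(\epsilon_j^{\vartheta_1},L_1)$-field $Y$ at level $\epsilon_j$. Put $X(y)=r_jY(y/r_j)$ on the annulus $r_j/2\le\|y\|\le2r_j$, which contains $x([p_j,p_{j+1}])$. Then $X\cdot\nabla F\ge\Psi(y,F)$, where
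$$\Psi(y,z)=\epsilon_j\|y\|^\ell-L_1\big|z-g_j\|y\|^\ell\big|+\ell z\,\frac{X(y)\cdot y}{\|y\|^2}.$$
Since $c_j\asymp r_j^\ell$, Lemma 2.2 applies with $r=r_j$ and a constant independent of $j$. It gives
$$\int_{p_j}^{p_{j+1}}\Big[\rho^\ell\big(\epsilon_j-L_1|g-g_j|\big)+X(x)\cdot Z\Big]\le C\omega_jr_j^2 .$$
By (19) and (21), $\epsilon_j\le C(\Delta_j+\epsilon_j^{\vartheta_1}\sqrt{\Delta_j})$. As $\epsilon_j\le\phi_j\le2\epsilon_j$, (22) follows.

Now $\Delta_j\le\phi_j^{\vartheta_1}\sqrt{\Delta_j}$ because $\vartheta_1\le\frac12$. So (22) gives $\phi_j^{1-\vartheta_1}\le C\sqrt{\Delta_j}$. By concavity,
$$\sqrt{I_j}\le C\sqrt{\Delta_j}\le C\Delta_j\phi_j^{\vartheta_1-1}\le C\big(\phi_j^{\vartheta_1}-\phi_{j+1}^{\vartheta_1}\big).$$
The right side is summable. Hence $x/\rho$ has finite length and converges. Together with (20) and the definition of $s_n$, this proves (ii). □

We now compare the exponent of case (ii) with (4).

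**Corollary 4.5.** *In Theorem 4.4, assume also that $\gamma\ge1/(1+\beta)$, and let (3) hold near $u_\infty$. If $\theta=\frac12$, then (i) holds. If $\theta<\frac12$ and (ii) holds, then*
$$\frac{1+\beta}{\ell-2}>\frac{\theta-\beta(1-\theta)}{1-2\theta}.$$
*If $\theta<\frac12$ and $u_\infty$ is a strict local minimizer, then $\|u_n-u_\infty\|=O\big(t_n^{-\theta(1+\beta)/(1-2\theta)}\big)$.*

*Proof.* Assume (ii). By (19) and (20), $p_{j+1}-p_j\asymp p_j$ and $c_j\asymp p_j^{-\ell/(\ell-2)}$. All sums below run over the $n$ with $[s_{n-2},s_n]\subset[p_j,p_{j+1}]$. By (8) and (10),
$$\sum\tau_n|H_n-F(u_n)|\le Cm(p_j)c_j=o(p_jc_j).$$
So the indices with
$$c_j/4\le F(u_n)\le2c_j\tag{23}$$
carry a total weight $\sum\tau_n\asymp p_j$.

Since $\sigma\le\beta$, we have $1/(h_nb_n)\le Cm(p_j)$. Writing $f_n=w_n-a_nv_n$ and using the definition of $Q$, we get
$$\sum\tau_n\|f_n\|^2\le Cm(p_j)c_jI_j+Cc_j=o(m(p_j)c_j).$$
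So some index satisfies both (23) and $\|f_n\|^2=o(c_jp_j^{-\nu})$. By (3), $c_j^{1-2\theta}=o(p_j^{-\nu})$, that is,
$$(1-2\theta)\frac\ell{\ell-2}>\frac{1-\beta}{1+\beta}.$$
This excludes $\theta=\frac12$. For $\theta<\frac12$ it is equivalent to the stated inequality.

Finally, let $0$ be a strict local minimizer. By (3), the gradient trajectory starting from a nearby point $y$ has length at most $CF(y)^\theta$ and tends to $0$. So $\|y\|\le CF(y)^\theta$. With (23) this gives $r_j\le Cr_j^{\ell\theta}$, hence $\ell\le1/\theta$. □

**Remark 4.6.** We have not proved that $\ell\le1/\theta$ at a general critical point.

**Remark 4.7.** Theorem 4.4 also holds for bounded solutions of (1), with $F$ and a continuous $a$ as in (5), and with the same finite set of exponents. Take $H=F(x)+\frac12\|\dot x\|^2$, $s=t^{1+\beta}/(\alpha(1+\beta))$ and $Q=0$. Then (10) follows from the energy identity, and Lemma 2.2 follows with an integration by parts in place of the summation. The proofs from Lemma 4.1 to Theorem 4.4 use only these two facts and the boundedness of $\ddot x$.

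## 5 Examples

We take $a(t)=(1+t)^{-\beta}$ and $t_n=t_1n^{1/(1+\beta)}$, with any $\beta\in(0,1)$ and $t_1>0$.

### 5.1 Two nonconvex functions $F$

The potentials $(x^2+y^2-1)^2$ and $(x^2-2y^2-1)^2$ are tested numerically in [10]. The convergence theorem of [10] does not cover them, since the origin is critical and is not a minimizer.

In both cases the origin is nondegenerate. The other critical points form the zero set of $F$, near which $\|\nabla F\|\asymp\sqrt F$ locally. So $\theta=\frac12$ at every critical point. By Corollary 4.5, every bounded sequence converges and satisfies (6).

### 5.2 A degenerate function $F$

Let $F(y)=\|y\|^{2k}$ with an integer $k\ge2$, so that $\theta=1/(2k)$. Estimate (4) requires $\beta<1/(2k-1)$ and has the exponent $\frac{1-(2k-1)\beta}{2k-2}$. In case (ii), (23) forces $\ell=2k$. The true exponent is then $\frac{1+\beta}{2k-2}$ for every $\beta\in(0,1)$. It increases with $\beta$, whereas the exponent in (4) decreases.
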